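\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Gram}{Gram}

\begin{document}
\title{\bf The Limits of Additive Covariate Regularization\\ in Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan and Sarkar cluster a sparse network with node covariates by running a semidefinite program on $A+\lambda K$, the adjacency matrix plus a weighted kernel matrix. We ask how much the sum can achieve beyond its two terms. We work in the constant-degree planted partition model with a large, fixed number $r$ of equally likely clusters. Let $\omega$ be the overlap of the solution matrix with the true partition, $q$ the probability that a posterior draw from the covariate alone gives the right label, and $\beta$ the ratio of the graph's signal to twice the square root of its background degree. We prove that
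$\sqrt\omega\le\min\{\beta+3\sqrt q,\ \beta^{1/3}+\sqrt q\}$,
up to an error that vanishes as $r$ grows. This holds for every bounded kernel when $\lambda=O(1/n)$, and for every $\lambda$ when the kernel is Gaussian with fixed bandwidth and the covariates have no atoms. As $q\to0$ the bound becomes $\omega\le\beta^2$, and an example attains it. The obstruction comes from the addition. For a one-dimensional Gaussian mixture, the sum needs a graph signal of order $\sqrt r$ to estimate the clustering matrix, whereas the same program applied to an entrywise product succeeds with a constant signal, at which the graph alone is undetectable.
\end{abstract}

\section{Introduction}
Networks often come with measurements on their nodes, and a common way to use them in community detection is to add a covariate similarity matrix to a matrix built from the graph. Binkiewicz, Vogelstein and Rohe \cite{BVR} do this for spectral clustering. Yan and Sarkar \cite{YS} and Weng and Feng \cite{WF} do it for semidefinite programs (SDPs). The hope is that two sources which are each insufficient will succeed together.

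Consider a social network with thousands of communities, in which we observe roughly where each person lives. Location narrows a person's community down to a few dozen candidates. The graph may be useless by itself, because each person's few ties inside the community are lost among many ties outside it. Yet the two sources together should suffice, since nearly all the outside ties go to distant people and can be discarded. We show that the additive SDP does not exploit this.

With two communities, the benefit of covariates is well understood. Sharp detection thresholds are known \cite{DMMS,LS}, and SDPs with side information reach the exact recovery threshold \cite{ESN}. Iterative methods with optimal error rates appear in \cite{BTB}. With many communities, Kanade, Mossel and Schramm \cite{KMS} show that a few revealed labels permit efficient recovery far below the Kesten--Stigum threshold.

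For SDPs on the graph alone, the error bounds of \cite{GV} were made exponentially small in \cite{FC,GiV}. Closest to our work, Guo, Fang and Lu \cite[Proposition 2.3]{GFL} show that the overlap of the SDP solution jumps from zero to one when the signal crosses twice the square root of the degree. Their setting has logarithmically many clusters, degree of order $\log^2n$, and no covariates. We know of no lower bound of this kind for a covariate regularized SDP.

In this paper we prove one, for constant degrees and a large fixed number of clusters. It applies to every covariate distribution and every bounded kernel at the weight $\lambda=O(1/n)$ used in \cite{YS}. For Gaussian kernels and atomless covariates it applies at all weights. It is attained, including the constant, in the limit of weak covariates. We also show that multiplying by the kernel can reduce the required signal by a factor of order $\sqrt r$. Like the main theorem of \cite{YS}, our lower bounds concern the solution matrix. They do not exclude that some post-processing extracts labels from a matrix with small overlap.

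Section~\ref{sec:setup} gives the model, Section~\ref{sec:main} the main results, and Section~\ref{sec:ex} the Gaussian example. The proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}
Let $(z_i,Y_i)$, $i\in[n]$, be i.i.d.\ pairs. The label $z_i$ is uniform on $[r]$, $r\ge2$, and the covariate $Y_i\in\R^d$ has an arbitrary law given $z_i$. Put $m=n/r$. Given all the pairs, the edges are independent, $A_{ii}=0$, and
\[
\text{(Graph Model)}\qquad P(A_{ij}=1\mid z,Y)=\frac{b+s\,1(z_i=z_j)}{m},\qquad b\ge1,\ s\ge0.
\]
A node thus has about $b$ neighbors in every cluster and $s$ extra neighbors in its own. We measure the graph by its background degree and normalized signal,
\[
D=rb,\qquad \beta=\frac{s}{2\sqrt D}.
\]
Let $p(y)\in\R^r$ be the posterior distribution of $z_i$ given $Y_i=y$. We measure the covariates by
\[
\text{(Covariate Accuracy)}\qquad q=\E\|p(Y_1)\|_2^2 .
\]
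This is the probability that a label drawn from the posterior is correct. It lies between the Bayes accuracy $\E\max_kp_k(Y_1)$ and its square.

\paragraph{Notation}
The parameters $r,b,s$ and the covariate law are fixed as $n\to\infty$. The symbols $O(\cdot)$, $o(\cdot)$ and ``w.h.p.'' (with probability tending to one) refer to this limit. We write $C$ for absolute constants and $C_\delta$ for constants depending only on $\delta$. Further, $J=\one\one^T$, $\circ$ is the entrywise product, $\av(u)=\frac1n\sum_iu_i$, and $\Gram(x)=(\ip{x_i}{x_j})_{ij}$. The $n\times r$ membership matrix is $\Theta$, and $m_1,\dots,m_r$ are the cluster sizes. The Gaussian kernel with scale $\eta>0$ is $K_{ij}=\exp(-\eta\|Y_i-Y_j\|^2)$.

\subsection{Optimization Framework}
For a symmetric matrix $M$, let $X_M$ denote any maximizer of $\ip MX$ over
\[
\cF=\{X\succeq0,\ \ 0\le X\le1/m_{\min},\ \ X\one=\one,\ \ \tr X=r\}.
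\]
This is the relaxation of Peng and Wei \cite{PW} in the form analyzed in \cite{YS}, whose estimator is $X_{A+\lambda K}$. Our statements hold for all maximizers. The target is $X_0=\Theta\diag(1/m_k)\Theta^T$, and the \emph{overlap} of $X$ is
\[
\omega(X)=\frac1n\sum_{i,j:\,z_i=z_j}X_{ij}\in[0,1].
\]
W.h.p.\ every $X\in\cF$ has $\ip X{X_0}=r\omega(X)+o(1)$ and $\|X\|_F^2\le r=\|X_0\|_F^2$. Hence the overlap controls the loss used in \cite{YS} from both sides:
\begin{equation}\label{eq:fro}
(1-\omega(X))^2-o(1)\le\frac{\|X-X_0\|_F^2}{\|X_0\|_F^2}\le2(1-\omega(X))+o(1).
\end{equation}
In the proofs we use $Z=mX$ and write $\omega(Z)$ for $\omega(X)$. Let
\[
\cZ(\tau)=\{Z\succeq0,\ Z\ge0,\ Z\one=m\one,\ \tr Z=n,\ \max\nolimits_iZ_{ii}\le\tau\},\qquad \tau_n=1+n^{-1/3}.
\]
W.h.p.\ $\cZ(1)\subset m\cF\subset\cZ(\tau_n)$. Matrices in these sets satisfy $\|Z\|\le m$ and $\|Z\|_F\le n/\sqrt r$.

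\section{Main Results}\label{sec:main}
{\it Main theorem (informal): With many clusters and a kernel weight of order $1/n$, the overlap of $X_{A+\lambda K}$ can appreciably exceed the covariate accuracy $q$ only if $s$ is at least of order $\sqrt D$, the order at which the graph works alone.}

\medskip
The reason is that the SDP can earn about $2\sqrt D$ per node by fitting the background edges. It can do so with a matrix that has only $O(n)$ nonzero entries, which the kernel term does not notice. Fitting the labels competes with this for the bounded diagonal of $Z$. The following lemma gives the price. It involves only the background graph, which is independent of the labels.

\begin{lemma}\label{lem:key}
For every $\eps>0$ there is $r_0(\eps)$ such that the following holds for $r\ge r_0$. Let $A^0$ be the adjacency matrix of $G(n,D/n)$, independent of $(z,Y)$. Let $M$ be a symmetric matrix determined by $Y_1,\dots,Y_n$, with $\|M\|_F$ bounded by a constant, and let $V(M)=\max_{Z\in\cZ(1)}\ip{A^0+M}Z$. Then w.h.p.\ every $Z\in\cZ(\tau_n)$ satisfies
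\[
\ip{A^0+M}{Z}\le V(M)-2n\sqrt D\,\Big[\big(\sqrt{\omega(Z)}-\sqrt q\big)_+^3-\eps\Big].
\]
\end{lemma}

\begin{remark}
We do not compute $V(M)$, which depends on the kernel. We fix the background graph and the covariates, redraw the labels from their posterior, and average the hypothetical high-overlap solutions. In the average, the part that tracked the labels still occupies the diagonal but earns almost nothing. We remove it and spend the freed diagonal on background edges.
\end{remark}

\begin{theorem}\label{th:main}
For every $\eps>0$ there is $r_0(\eps)$ such that, for all $r\ge r_0$, $b\ge1$, $s\ge0$ and every covariate law, the bound
\begin{equation}\label{eq:main}
\sqrt{\omega(X_{A+\lambda K})}\le\min\big\{\beta+3\sqrt q,\ \ \beta^{1/3}+\sqrt q\big\}+\eps
\end{equation}
holds w.h.p.\ in each of the following settings.
\begin{enumerate}
\item[(a)] $K$ is any symmetric matrix with entries in $[-1,1]$ determined by $Y_1,\dots,Y_n$, and $\Lambda$ is any constant. The bound holds simultaneously for all $0\le\lambda\le\Lambda/n$.
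\item[(b)] The law of $Y_1$ has no atoms, $K$ is the Gaussian kernel, and $\mathcal I\subset(0,\infty)$ is compact. The bound holds simultaneously for all $\lambda\ge0$ and all $\eta\in\mathcal I$.
\end{enumerate}
\end{theorem}

Since the bound is simultaneous, it covers every rule for tuning within these ranges, even one that sees the labels. Part (a) also covers kernels computed after dimension reduction, or with a bandwidth estimated from the covariates.

\begin{remark}[Comparison with prior work]
In the notation of \cite{YS}, $a_k-b_k=rs$ and $g=D+s+o(1)$. Their graph-only Proposition 1 requires $a_k-b_k\gtrsim r\sqrt g$. Suppose $q$ is bounded away from one, for example because the covariates leave two candidates for each label. Then \eqref{eq:fro} and \eqref{eq:main} show that, for large $r$, a small relative error requires $\beta$ to be bounded below. So the combined program needs $a_k-b_k\gtrsim r\sqrt g$ as well, and only the constant can improve.
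\end{remark}

\subsection{Result on Weak Covariates}
As $q\to0$, the bound becomes $\omega\le\beta^2=s^2/(4D)$. Neither the exponent nor the constant can be improved.

\begin{proposition}[Sharpness]\label{prop:sharp}
Fix $\beta,\eps,\eta>0$. Let $r\ge r_0(\beta,\eps)$, $b\ge1$ and $s=2\beta\sqrt D$. There are a law of bounded real covariates with $q=2/r$ and a constant $\lambda_0$ such that, with the Gaussian kernel, w.h.p.
\[
\omega(X_{A+\lambda_0K/n})\ge\min\{\beta^2,1\}-\eps .
\]
If $\beta>1$, then also $\omega(X_A)\ge1-\eps$ w.h.p.
\end{proposition}

Thus, in setting (a), the best overlap over all kernels, weights and covariate laws with $q\le q_0$ tends to $\min\{\beta^2,1\}$ when we let $n\to\infty$, then $r\to\infty$, then $q_0\to0$. The extremal covariates carry at most one bit about the label. They lock all but a fraction $\rho$ of the nodes into meaningless clusters, which lowers the noise on the remaining nodes to $2\sqrt{\rho D}$.

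\begin{remark}[Comparison with prior work]
The graph-only transition of \cite{GFL} is at $\beta=1$. Our results show that, in this limit, weak covariates do not move the point at which the overlap reaches one. They can, however, replace the jump from zero by the curve $\beta^2$.
\end{remark}

\subsection{Result on Entrywise Products}
We now keep the feasible set and the kernel, and change only the way the sources are combined. Let $\hat p=\sum_{ij}A_{ij}/(n(n-1))$ and
\[
M^\times=\big(A-\hat p(J-I)\big)\circ K .
\]
Weighting edges by covariate similarity is an idea of earlier work, such as the criterion of Zhang, Levina and Zhu \cite{ZLZ}. Our analysis of it follows Gu\'edon and Vershynin \cite{GV}.

\begin{proposition}[Analysis for the product]\label{prop:prod}
Let $s>0$ and let $K$ be the Gaussian kernel with fixed scale. Put $\nu=\E K_{12}^2$ and $\alpha=P(K_{12}<1/2\mid z_1=z_2)$. Then w.h.p.
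\[
1-\omega(X_{M^\times})\le\alpha+\frac3r+C\,\frac{\sqrt{1+s+\nu D}}{s}.
\]
\end{proposition}

The degree $D$ has been replaced by $\nu D$, which in effect counts only the neighbors with similar covariates.

\section{A Gaussian Example}\label{sec:ex}
We place the cluster means on a line, as in the motivating example.

\begin{theorem}\label{th:ex}
For every $\eps\in(0,1)$ there are $\eta_0,s_0,r_0$, depending only on $\eps$, with the following property. Let $r\ge r_0$, $b=1$, and $Y_i\mid z_i=k\sim N(\eps k/36,\,1)$.
\begin{enumerate}
\item[(i)] The Bayes accuracy of the covariate is at most $\eps$.
\item[(ii)] At $s=s_0$ the graph is contiguous to an Erd\H os--R\'enyi graph, and no estimator based on it alone does asymptotically better than chance.
\item[(iii)] Let $s\le\sqrt{\eps r}/2$, a range that includes $s_0$, and let $\mathcal I\subset(0,\infty)$ be compact. W.h.p.\ $\omega(X_{A+\lambda K})\le\eps$ for all $\lambda\ge0$ and all Gaussian kernels with $\eta\in\mathcal I$.
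\item[(iv)] Let $s\ge s_0$ and $\eta=\eta_0$. W.h.p.\ $\omega(X_{M^\times})\ge1-\eps$.
\end{enumerate}
\end{theorem}

At $s=s_0$, therefore, each source is nearly useless, the best-tuned sum returns a matrix with relative error close to one, and the product returns a matrix with relative error close to zero.

\section{Discussion}
With many clusters, covariates can help by saying which edges to ignore. A kernel added with weight $O(1/n)$ does not pass this information to the SDP, and in the example of Section~\ref{sec:ex} the loss is a factor of order $\sqrt r$ in the signal.

Several questions remain. We have determined the best overlap only in the limit of weak covariates, and do not know it for general $(\beta,q)$. Our lower bounds need $r$ to be large, so they are consistent with the gains observed in \cite{YS} for a few clusters. Finally, we do not know whether labels can be recovered by rounding a solution with small overlap. The same question is left open in \cite{GFL} without covariates.

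\appendix
\section{Background materials}
\paragraph{Norm bounds.}
Let $N$ be symmetric with zero diagonal and independent centered entries in $[-1,1]$ above it, with $\sum_{i<j}\mathrm{Var}(N_{ij})\le vn$. Bernstein's inequality and a union bound over $4^n$ pairs of sign vectors give $\|N\|_{\infty\to1}\le Cn\sqrt{1+v}$ w.h.p. By Grothendieck's inequality, as in \cite{GV}, w.h.p.
\begin{equation}\label{eq:gro}
\Big|\sum_{ij}N_{ij}\ip{x_i}{y_j}\Big|\le Cn\sqrt{1+v}\,\max_i\|x_i\|\max_j\|y_j\|
\end{equation}
for all vectors $x_i,y_j$ in a Hilbert space.

Generate $A$ by thresholding independent uniform variables, and let $A^0$ be obtained by thresholding the same variables at $b/m=D/n$. Then $A^0\le A$, and $A^0$ is independent of $(z,Y)$. Put $W=A^0-\E A^0$. Applying \eqref{eq:gro} to the centered version of $A-A^0$, we get that w.h.p.\ all $Z\in\cZ(\tau_n)$ satisfy
\begin{equation}\label{eq:signal}
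\ip{A-A^0}Z\le sn\,\omega(Z)+Cn\sqrt{1+s}.
\end{equation}
Also $\ip{A^0}Z=\ip WZ+nb+O(1)$ whenever $Z$ has row sums $m$ and bounded diagonal. The squared degrees of $A^0$ sum to $(D^2+D+o(1))n$ w.h.p., so Cauchy--Schwarz gives
\begin{equation}\label{eq:crude}
\Big|\sum_{ij}W_{ij}\ip{x_i}{y_j}\Big|\le3D\sqrt n\Big(\sum_i\|x_i\|^2\Big)^{1/2}\max_j\|y_j\|.
\end{equation}

\begin{lemma}\label{lem:cross}
Let $H\in[-1,1]^{n\times r}$ be independent of $W$, with columns of $\ell_1$ norm at most $3m$. W.h.p., for all $c\in[-1,1]^n$ and all $\Gamma\in\R^{n\times r}$ with rows of $\ell_1$ norm at most one,
\[
|\ip W{\Gamma H^T\diag(c)}|\le Cn\sqrt D\,\frac{\log r}{\sqrt r}.
\]
\end{lemma}
\begin{proof}
By bilinearity it suffices to treat the $(4r)^n$ cases in which $c\in\{\pm1\}^n$ and each row of $\Gamma$ is a signed coordinate vector. Each case gives a sum of independent centered terms bounded by $2$, with total variance at most $2(D/n)\cdot n\cdot3m=6nb$. Bernstein's inequality and a union bound give $Cn(\sqrt{b\log r}+\log r)$. Now use $b=D/r\ge1$.
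\end{proof}

\paragraph{A concave functional.}
For $u\in\R_+^n$ define
\[
\Phi(u)=\sqrt{\av(u)}\,\av(\sqrt u).
\]
This is the geometric mean of the concave homogeneous functions $\av(u)$ and $\av(\sqrt u)^2$. It is therefore superadditive, and it is clearly increasing. From $\av(u)/\sqrt{\max_iu_i}\le\av(\sqrt u)\le\sqrt{\av(u)}$ and subadditivity of the square root, we get for $u,e\ge0$
\begin{equation}\label{eq:phi}
\frac{\av(u)^{3/2}}{\sqrt{\max_iu_i}}\le\Phi(u)\le\av(u),\qquad
\Phi(u+e)\le\Phi(u)+2\sqrt{\av(u)\av(e)}+\av(e).
\end{equation}

\begin{lemma}[Restoring feasibility]\label{lem:repair}
Let $Z'\succeq0$ be entrywise nonnegative, with $\max_iZ'_{ii}\le1+o(1)$ and $\|Z'\one-m\one\|_\infty=o(n)$. Then there is $Z\in\cZ(1)$ with $Z\ge(1-o(1))Z'$ entrywise and $\|Z-Z'\|_F=o(n)$.
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1)$. The entries of $w=(1-\delta/2)m\one-(1-\delta)Z'\one$ are $(\delta/2+o(1))m$. The matrix
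\[
Z''=(1-\delta)Z'+\frac{ww^T}{\ip w\one}+\frac{\delta}{2r}J
\]
has row sums $m$, and $f_i=1-Z''_{ii}\in[\delta/3,1]$ for large $n$. The solution of $((n-2)I+J)e=-f$ has $\|e\|_\infty=O(1/n)$. Put $Z=Z''+e\one^T+\one e^T+\diag(f-2e)$. It has unit diagonal and row sums $m$, and $Z\ge(1-\delta)Z'$. It is positive semidefinite because
\[
\tfrac\delta{2r}J+e\one^T+\one e^T\succeq-\tfrac{2r}\delta ee^T\succeq-O(1/n)I .
\]
Finally $\|Z-Z'\|_F\le3\delta n$ for large $n$. Let $\delta\to0$ slowly.
\end{proof}

\section{The value of the noise under a prescribed diagonal}
The next two lemmas show that, for matrices of small Frobenius norm, a diagonal $u$ is worth about $2n\sqrt D\,\Phi(u)$. They hold even when $u$ depends on the graph. For $u=\one$ the value $2n\sqrt D$ is due to Montanari and Sen \cite{MS}, and we follow their strategy of smoothing and comparing with a Gaussian matrix. The lower bound uses non-backtracking test vectors of the kind found in \cite{Ho,FM}.

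\begin{lemma}\label{lem:upper}
Let $\delta>0$ and $D\ge D_0(\delta)$. W.h.p.\ every $R\succeq0$ with $\max_iR_{ii}\le5$ satisfies
\[
\ip WR\le2n\sqrt D\,\big(\Phi(\diag R)+\delta\big)+C_\delta\sqrt D\,\|R\|_F .
\]
\end{lemma}
\begin{proof}
By rescaling $R$ and changing $\delta$, it suffices to treat $\max_i R_{ii}\le1$ and $1/\delta\in\mathbb N$, and to prove the bound with $C\sqrt\delta$ in place of $\delta$. For $u\in\mathcal U=\{\delta,2\delta,\dots,1\}^n$ let
\[
h_i=\sqrt{u_i/\av(u)},\qquad L_u=\diag\big(1/h_i+\av(h)+\delta\big).
\]
Then $\sum_i(L_u)_{ii}u_i\le n(2\Phi(u)+\delta)$.

\emph{Gaussian case.} Let $G$ be a GOE matrix with off-diagonal variance $1/n$, and let $g\sim N(0,I)$. For unit vectors $x,y$ we have $\E(x^TGx-y^TGy)^2\le4\|x-y\|^2/n$. The Sudakov--Fernique inequality, together with $2g_ix_i/\sqrt n\le x_i^2/h_i+h_ig_i^2/n$, gives
\[
\E\lambda_{\max}(G-L_u)\le\E\max_{\|x\|=1}\big(2\ip gx/\sqrt n-x^TL_ux\big)\le-\delta .
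\]
Let $F_u$ be the Frobenius norm of the positive part of $G-L_u$. It is $1$-Lipschitz in $G$. By concentration of $\lambda_{\max}$ it has median zero for large $n$, uniformly in $u$. Gaussian concentration then gives $P(F_u>t)\le e^{-nt^2/4}$. With $a=2\sqrt{\log(1/\delta)}+1$, a union bound yields
\begin{equation}\label{eq:goe}
\E\big(\max\nolimits_{u\in\mathcal U}F_u-a\big)_+\to0 .
\end{equation}

\emph{Comparison.} Choose an odd function $\psi$ with finite range in some $[-T,T]$, such that $|\psi(x)|\le|x|$ and $\E(\gamma-\psi(\gamma))^2\le\delta^2$ for every centered Gaussian $\gamma$ of variance at most one. Choose $k$ with $aT^2/\sqrt k\le\delta$. Let $\mathcal R$ be the set of matrices $\frac1k\sum_{t\le k}y_ty_t^T$ with $y_t\in\psi(\R)^n$, and define the convex function
\[
\Psi(N)=\max_{u\in\mathcal U,\ \hat R\in\mathcal R}\big\{\ip{N-L_u}{\hat R}-a\|\hat R\|_F\big\}.
\]
Since $\ip{G-L_u}{\hat R}\le F_u\|\hat R\|_F$ and $\|\hat R\|_F\le T^2n$, \eqref{eq:goe} gives $\E\Psi(G)\le o(n)$. By Jensen's inequality the same holds for the Gaussian matrix $G'$ whose variances match those of $W/\sqrt D$, because these are smaller.

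The maximum has at most $e^{C_\delta n}$ terms. Replacing it by $\vartheta^{-1}\log\sum\exp(\vartheta\,\cdot)$ changes it by at most $C_\delta n/\vartheta$. The smoothed function has third derivative at most $C_\delta\vartheta^2$ in each entry. The third absolute moments of the entries of $W/\sqrt D$ and $G'$ are at most $1/(n\sqrt D)$ and $O(n^{-3/2})$. Exchanging the entries one at a time (Lindeberg's method) gives
\[
\E\Psi(W/\sqrt D)\le C_\delta n\big(1/\vartheta+\vartheta^2/\sqrt D\big)+o(n).
\]
Take $\vartheta=D^{1/6}$. By the Efron--Stein inequality, $\Psi(W/\sqrt D)$ has variance $O(n)$. So $\Psi(W/\sqrt D)\le\delta n$ w.h.p.\ when $D\ge D_0(\delta)$.

\emph{Rounding.} Fix $W$ satisfying this bound and \eqref{eq:gro}. Given $R$, round its diagonal up to $u\in\mathcal U$. Form $\hat R$ from $y_t=\psi(g_t)$, applied entrywise, where the $g_t\sim N(0,R)$ are independent. Expectations now refer to the $g_t$.

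By \eqref{eq:gro}, $|\ip W{R-\E\hat R}|\le C\delta n\sqrt D$. Centered functions of two jointly Gaussian variables are at most as correlated as the variables themselves, by the Hermite expansion. Hence $|\E\hat R_{ij}|\le|R_{ij}|$. It follows that $\E\hat R_{ii}\le u_i$ and $\E\|\hat R\|_F\le\|R\|_F+nT^2/\sqrt k$. Averaging the inequality $\Psi(W/\sqrt D)\le\delta n$ over $\hat R$ gives
\[
\ip WR/\sqrt D\le2n\Phi(u)+a\|R\|_F+C\delta n .
\]
Finally $\Phi(u)\le\Phi(\diag R)+3\sqrt\delta$ by \eqref{eq:phi}.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\delta\in(0,1)$ and $D\ge D_0(\delta)$. W.h.p., for every $u\in[0,1]^n$ there is an entrywise nonnegative $S\succeq0$ with $S_{ii}\le u_i$, row sums $O(1)$ uniformly in $u$, and
\[
\ip{A^0}S\ge2n\sqrt D\,(\Phi(u)-\delta).
\]
\end{lemma}
\begin{proof}
We may assume $\av(u)\ge\delta$, since otherwise $S=0$ works. Let $\ell=\lceil2/\delta\rceil$ and $\Delta=D\av(u)+D^{3/4}$. W.h.p.\ only $o(n)$ nodes lie on cycles of length at most $2\ell$. Also, by \eqref{eq:gro},
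\begin{equation}\label{eq:mix}
\|A^0v-D\av(v)\one\|_1\le Cn\sqrt D\qquad\text{for all }v\in[0,1]^n.
\end{equation}
Let $U$ be the set of nodes $i$ that lie on no such cycle, have degree at most $2D$, and have $(A^0u)_i\le\Delta$. By \eqref{eq:mix}, $|U^c|\le CnD^{-1/4}$.

Put $T_{ij}=A^0_{ij}u_j/\Delta$ for $i,j\in U$, and $T_{ij}=0$ otherwise. The row sums of $T$ are at most $1$ and its column sums at most $2/\delta$. Applying \eqref{eq:mix} to the restriction of $u$ to $U$ gives $\|\one-T\one\|_1\le C_\delta nD^{-1/4}$. Since $\one-T^t\one=\sum_{j<t}T^j(\one-T\one)$, the same bound holds for $\|\one-T^t\one\|_1$ when $t\le\ell$, with a larger $C_\delta$.

Give a walk $\gamma$ in $U$ the weight $w(\gamma)$ equal to the product of the entries of $T$ along it. Let $N_t(i)$ be the total weight of the non-backtracking walks of length $t$ from $i$. The walks that backtrack at a given step have total weight at most $1/\Delta$. Hence
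\[
(T^t\one)_i-t/\Delta\le N_t(i)\le1 .
\]
Set $v_i=0$ for $i\notin U$. For $i\in U$ set
\[
v_i=\sqrt{u_i/\ell}\ \sum_\gamma\sqrt{w(\gamma)}\,e_{\mathrm{end}(\gamma)},
\]
where $\gamma$ ranges over the non-backtracking walks from $i$ of lengths $0,\dots,\ell-1$, and the $e_j$ are coordinate vectors. The graph on $U$ has girth above $2\ell$, so these walks have distinct endpoints and $\|v_i\|^2\le u_i$. The matrix $S=\Gram(v)$ is nonnegative, with row sums at most $(2D+1)^{2\ell}$.

Let $ij$ be an edge in $U$, let $\gamma$ start with the step $i\to j$, and let $\gamma'$ be the rest of $\gamma$. Then $u_jw(\gamma')=\Delta w(\gamma)$, so the endpoint of $\gamma$ contributes $\sqrt{u_i\Delta}\,w(\gamma)/\ell$ to $S_{ij}$. Walks starting with $j\to i$ contribute in the same way, at different endpoints. Summing over the edges,
\[
\ip{A^0}S\ge\frac{2\sqrt\Delta}\ell\sum_i\sqrt{u_i}\sum_{t=1}^{\ell-1}N_t(i)
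\ge2n\sqrt D\,\big((1-1/\ell)\Phi(u)-C_\delta D^{-1/4}\big).
\]
This proves the lemma for large $D$.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}
Assume $\eps<1$ and put $\delta=\eps/7$. Since $D\ge r$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} apply when $r_0$ is large.

\paragraph{Step 1: subtracting the posterior.}
Let $\Xi$ be the $n\times r$ matrix with rows $\xi_i=e_{z_i}-p(Y_i)$. Put $Q=\Xi\Xi^T/m$ and $\omega'(Z)=\ip QZ/n$. We have $\|\xi_i\|_1\le2$ and $\E\xi_i\xi_i^T\preceq I/r$. By the law of large numbers, w.h.p.
\begin{equation}\label{eq:lln}
\|Q\|\le1+o(1),\qquad\max_k\sum_j|\xi_{jk}|\le3m,\qquad\|\Theta-\Xi\|_F^2=(q+o(1))n .
\end{equation}
Since $nm\,\omega(Z)=\|Z^{1/2}\Theta\|_F^2$ and $\|Z\|\le m$, the triangle inequality gives
$\sqrt{\omega(Z)}\le\sqrt{\omega'(Z)}+\sqrt q+o(1)$.

For $t\in[0,1]$, let $\mathcal B_t$ be the event that some $Z\in\cZ(\tau_n)$ has
\begin{equation}\label{eq:bad}
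\omega'(Z)\ge t\quad\text{and}\quad\ip{A^0+M}Z>V(M)-2n\sqrt D\,(t^{3/2}-5\delta).
\end{equation}
It suffices to show that $P(\mathcal B_t)\to0$ for each fixed $t$. The lemma then follows by rounding $\min\{\omega'(Z),1\}$ down to a multiple of $\delta$.

\paragraph{Step 2: averaging over the labels.}
Suppose that $P(\mathcal B_t)\ge2c_0>0$ along a subsequence. Intersect $\mathcal B_t$ with the events \eqref{eq:crude} and \eqref{eq:lln}, and with those of Lemma~\ref{lem:cross} (for $H=\Xi$), Lemma~\ref{lem:upper} and Lemma~\ref{lem:lower}. For each large $n$ in the subsequence, fix a value of $(A^0,Y)$ given which this intersection has probability at least $c_0$. Now $M$, $W$ and $V(M)$ are fixed, and only $z$ is random.

Let $\E'$ denote expectation over $z$ conditioned on the intersection. This law has density at most $1/c_0$ with respect to the posterior law of $z$, under which the $\xi_i$ are independent and centered. For each $z$ in the intersection choose $Z=Z(z)$ satisfying \eqref{eq:bad}, and let $\bar Z=\E'Z$. Then $\bar Z\in\cZ(\tau_n)$, and it satisfies the second inequality in \eqref{eq:bad}. We will contradict this.

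Consider the Hilbert space of $\R^n$-valued functions of $z$, with inner product $\E'\ip\cdot\cdot$. Let $x_i$ and $f_i$ be the $i$th rows of $Z^{1/2}$ and $QZ^{1/2}$, viewed as elements of this space. Then $\Gram(x)=\bar Z$. Put $w=\E'\omega'(Z)\in[t,1+o(1)]$. Since $Q^2\preceq(1+o(1))Q$,
\begin{equation}\label{eq:xf}
\sum_i\ip{x_i}{f_i}=nw,\qquad\sum_i\|f_i\|^2\le(1+o(1))nw .
\end{equation}
We have $\ip{f_i}{f_j}=\sum_{k,l}\E'[B_{kl}\xi_{ik}\xi_{jl}]$, where $B=\Xi^TZ\Xi/m^2$ has norm at most $2$. For fixed $k,l$, the variables $\xi_{ik}\xi_{jl}$ with $i<j$ are orthogonal under the posterior law and have norm at most one. By Bessel's inequality and the density bound, $\sum_{i<j}\ip{f_i}{f_j}^2=O(1)$. The norms $\|f_i\|$ are bounded too, so
\begin{equation}\label{eq:bessel}
\|\Gram(f)\|=O(1).
\end{equation}

\paragraph{Step 3: removing the label component.}
Define
\[
c_i=\frac{\ip{x_i}{f_i}}{\|f_i\|^2+\delta},\qquad x_i'=x_i-c_if_i,\qquad
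\kappa_i=\|x_i\|^2-\|x_i'\|^2\ge\frac{\ip{x_i}{f_i}^2}{\|f_i\|^2+\delta}.
\]
Then $|c_i|\le\delta^{-1/2}$. Cauchy--Schwarz and \eqref{eq:xf} give $\av(\kappa)\ge w^2/(w+\delta)-o(1)\ge t-\delta-o(1)$. By \eqref{eq:phi},
\begin{equation}\label{eq:kappa}
\Phi(\kappa)\ge t^{3/2}-\tfrac32\delta-o(1).
\end{equation}
Since $W$ is symmetric,
\[
\ip W{\bar Z-\Gram(x')}=\E'\ip W{\Gamma\,\Xi^T\diag(c)},\qquad\Gamma=\big(2I-\diag(c)Q\big)Z\Xi/m .
\]
The rows of $Z\Xi/m$ are convex combinations of the $\xi_j$, and the rows of $Q$ have $\ell_1$ norm at most $6$. So the rows of $\Gamma$ have $\ell_1$ norm at most $16\delta^{-1/2}$. For $r\ge r_0(\delta)$, Lemma~\ref{lem:cross} gives
\begin{equation}\label{eq:remove}
\ip W{\bar Z}\le\ip W{\Gram(x')}+2n\sqrt D\,\delta .
\end{equation}

\paragraph{Step 4: keeping what the kernel sees.}
We use a spectral regularity argument in the style of \cite{Sz}. Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\sum_ix_i\otimes x_i$. They sum to $n$. Pass to a subsequence on which each $\theta_j/n$ has a limit $t_j$, and choose $L_n\to\infty$, $L_n\le n$, with $\sum_{j\le L_n}|\theta_j/n-t_j|\to0$. Choose $k_n\to\infty$ so slowly that $k_n=o(L_n)$ and the ball of radius $2$ in $\R^{k_n}$ can be partitioned into $o(L_n)$ sets of diameter at most $1/k_n$.

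Let $\mathsf P$ be the projection onto the top $k_n$ eigenvectors. Group the nodes according to the set that contains $\mathsf Px_i$. Let $\Pi$ be the $n\times n$ matrix that averages within groups, and let $y_i=\sum_j\Pi_{ij}x_j$. We claim that
\begin{equation}\label{eq:reg}
\sum_i\|y_i-\mathsf Px_i\|^2=o(n).
\end{equation}
To see this, split $x_i$ according to the eigenvalue indices $j\le k_n$, $k_n<j\le L_n$ and $j>L_n$. Averaging moves the first part by at most $1/k_n$. The second part has total squared norm $\sum_{k_n<j\le L_n}\theta_j=o(n)$, and averaging cannot increase this. After averaging, the third part has total squared norm at most $\mathrm{rank}(\Pi)\,n/L_n=o(n)$.

The matrix $Z^1=\Gram(y)=\Pi\bar Z\Pi$ is nonnegative, with row sums $m$ and diagonal at most $\tau_n$. We have $\|\bar Z-\Gram(\mathsf Px)\|_F\le n/\sqrt{k_n}$. With \eqref{eq:reg} this gives $\|\bar Z-Z^1\|_F=o(n)$, and so
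\begin{equation}\label{eq:ker}
\ip M{\bar Z}=\ip M{Z^1}+o(n).
\end{equation}

\paragraph{Step 5: spending the freed diagonal.}
By \eqref{eq:bessel}, $\sum_i\|\mathsf Pf_i\|^2=O(k_n)=o(n)$. Hence \eqref{eq:reg} also holds with $x'$ in place of $x$. Let $R=\Gram((I-\mathsf P)x')$. By \eqref{eq:crude},
\begin{equation}\label{eq:split}
\ip W{\Gram(x')}=\ip W{Z^1}+\ip WR+o(n).
\end{equation}
By \eqref{eq:bessel}, $\|R\|\le2n/k_n+O(1)$. Since $\tr R\le n$, we get $\|R\|_F=o(n)$.

Put $u_i=(1-\|y_i\|^2)_+$. Then
$R_{ii}+\kappa_i=\|x_i\|^2-\|\mathsf Px_i'\|^2\le u_i+e_i$
for some $e\ge0$ with $\av(e)=o(1)$. Superadditivity, \eqref{eq:phi} and \eqref{eq:kappa} give
\[
\Phi(\diag R)\le\Phi(u)-t^{3/2}+\tfrac32\delta+o(1).
\]
Apply Lemma~\ref{lem:upper} to $R$, and combine it with \eqref{eq:remove}, \eqref{eq:ker} and \eqref{eq:split}. Since $\bar Z$ and $Z^1$ have the same row sums,
\[
\ip{A^0+M}{\bar Z}\le\ip{A^0+M}{Z^1}+2n\sqrt D\,\big(\Phi(u)-t^{3/2}+\tfrac72\delta\big)+o(n).
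\]
Now take $S$ from Lemma~\ref{lem:lower} for this $u$. It has $\|S\|_F=O(\sqrt n)$, so $\ip MS=o(n)$. Lemma~\ref{lem:repair} applies to $Z^1+S$ and gives
\[
V(M)\ge\ip{A^0+M}{Z^1}+2n\sqrt D\,(\Phi(u)-\delta)-o(n).
\]
The last two displays show that $\ip{A^0+M}{\bar Z}\le V(M)-2n\sqrt D(t^{3/2}-\frac92\delta)+o(n)$. This contradicts \eqref{eq:bad}.\qed

\section{Proof of Theorem~\ref{th:main}}
\paragraph{Part (a).}
The bound is trivial for $\beta\ge1$, so assume $s\le2\sqrt D$. The matrices $M=\lambda K$ have $\|M\|_F\le\Lambda$. Both $\ip MZ$ and $V(M)$ are $n$-Lipschitz in $M$ for the Frobenius norm. Using a finite grid of values of $n\lambda$, the conclusion of Lemma~\ref{lem:key} therefore holds for all these $M$ at once, with tolerance $\eps^3/2$.

Let $Z=mX_{A+M}$. Optimality and $A\ge A^0$ give $\ip{A+M}Z\ge V(M)$. Put $x=\sqrt{\omega(Z)}$. By \eqref{eq:signal} and Lemma~\ref{lem:key},
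\[
(x-\sqrt q)_+^3\le\beta x^2+\eps^3/2+CD^{-1/4}\le\beta x^2+\eps^3
\]
for large $r_0$. Since $x\le1$, this gives $x\le\sqrt q+\beta^{1/3}+\eps$. If $x>\beta+3\sqrt q+\eps$, then
$(x-\sqrt q)^3-\beta x^2\ge x^2(x-3\sqrt q-\beta)>\eps^3$, a contradiction. This proves \eqref{eq:main}.

\paragraph{Part (b).}
The kernel entries are uniformly Lipschitz in $\eta\in\mathcal I$. So the same grid argument covers $\lambda\le\Lambda/n$ and $\eta\in\mathcal I$, for any $\Lambda$. It remains to find $\Lambda$ such that w.h.p.\ all solutions with $\lambda\ge\Lambda/n$ and $\eta\in\mathcal I$ satisfy $\sqrt\omega\le\sqrt q+\eps$.

Let $\mu$ be the law of $Y_1$. Let $\mathcal P_\ell$ be the partition of $\R^d$ into the dyadic cubes of side $2^{-\ell}$ in $[-2^\ell,2^\ell)^d$ and the complement of this box. We ignore cells of measure zero. If no such $\Lambda$ exists, we can choose a sequence of sizes $n$, realizations and solutions $Z$ along which:
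\begin{itemize}
\item $n\lambda\to\infty$, $\eta$ converges, and $\sqrt{\omega(Z)}>\sqrt q+\eps$;
\item $A$ has $O(n)$ edges and $m\cF\subset\cZ(\tau_n)$;
\item the empirical frequency of each (label, cell) pair converges to its probability.
\end{itemize}
Since $\ip AZ=O(n)$, the solution $Z$ maximizes $\ip K\cdot$ over $m\cF$ up to $o(n^2)$. Let $k$ be the Gaussian kernel function with the limiting scale.

\emph{The limit.} Let $\mathcal T$ be the set of kernels $T(y,y')=\ip{\phi(y)}{\phi(y')}$, with $\phi$ a measurable map into the unit ball of $\ell_2$, such that $T\ge0$ and $\int T(\cdot,y')\,d\mu(y')=1/r$ almost everywhere. Pass to a subsequence on which, for every $\ell$, the averages of $Z$ over pairs of cells of $\mathcal P_\ell$ converge. Their limits define a step function $T_\ell$.

The $T_\ell$ form a bounded martingale under $\mu\otimes\mu$. Call its limit $T$. Each $T_\ell$ is positive semidefinite with diagonal at most one. So $T$ defines a positive operator of trace at most one, and $T=\ip\phi\phi$ for some $\phi\in L^2(\mu;\ell_2)$. The cell averages of $\phi$ have norm at most one and converge to $\phi$. Hence $T\in\mathcal T$. Approximating $k$ by step functions shows that $\ip KZ/n^2\to\iint kT$.

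For any $T'\in\mathcal T$, its cell averages evaluated at the sample form a matrix to which Lemma~\ref{lem:repair} applies. Comparing $Z$ with the repaired matrix, and letting $n\to\infty$ and then $\ell\to\infty$, shows that $T$ maximizes $\iint kT$ over $\mathcal T$.

\emph{The limit has a full diagonal.} Suppose that $\|\phi\|<1$ on a set of positive measure. The row condition gives $\|\phi\|\ge1/r$. By separability of $\ell_2$, there are $c>0$ and a set $E$ of positive measure, mapped by $\phi$ into a small ball, such that $\|\phi\|^2\le1-c$ on $E$ and $T\ge c$ on $E\times E$. As $\mu$ has no atoms, we can split $E$ into two halves of equal measure. Let $\chi$ be $\pm1$ on the halves and zero elsewhere. Then $T+c\,\chi\otimes\chi\in\mathcal T$. The Gaussian kernel has a strictly positive Fourier transform, so $\iint k\,\chi\otimes\chi>0$. This contradicts maximality. Hence $\|\phi\|=1$ almost everywhere.

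\emph{Conclusion.} Let $\Pi_\ell$ average over the nodes in each cell of $\mathcal P_\ell$. We have shown that $\lim_\ell\lim_n\tr((I-\Pi_\ell)Z)/n=0$. Moreover
\[
\sqrt{nm\,\omega(Z)}=\|Z^{1/2}\Theta\|_F\le\sqrt m\,\|\Pi_\ell\Theta\|_F+\sqrt{m_{\max}\tr((I-\Pi_\ell)Z)},
\]
and $\|\Pi_\ell\Theta\|_F^2/n\to\E\|\E[p(Y_1)\mid\mathcal P_\ell]\|^2\le q$. So $\limsup\omega(Z)\le q$, a contradiction.\qed

\section{Proof of Proposition~\ref{prop:sharp}}
Assume $\eps<\min\{\beta^2,1\}$. Let $r_1=\lfloor(\min\{\beta^2,1\}-\eps/2)r\rfloor$ and $\rho=r_1/r$, so that $\beta-\sqrt\rho\ge\eps/4$. Call node $i$ \emph{free} if $z_i\le r_1$, and in that case set $Y_i=0$. Otherwise let $Y_i$ be uniform on $\{1,\dots,r-r_1\}$, whatever its label. Then $q=\rho/r_1+(1-\rho)/(r-r_1)=2/r$.

Split the free nodes by label and the others by covariate. This gives $r$ classes, each of size $(1+o(1))m$. Let $H$ be their membership matrix and $\Pi$ the averaging matrix. W.h.p.\ $\ip A{m\Pi}\ge n(b+s\rho)-o(n)$, and $\ip K{m\Pi}=nm$.

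Let $Z=mX_{A+\lambda_0K/n}$ and $\zeta=\frac1{nm}\sum_{Y_i\ne Y_j}Z_{ij}$. Then $\ip KZ\le nm(1-(1-e^{-\eta})\zeta)$. Comparing $Z$ with the matrix that Lemma~\ref{lem:repair} produces from $m\Pi$ gives
\begin{equation}\label{eq:cmp}
\ip AZ\ge n(b+s\rho)+\lambda_0m(1-e^{-\eta})\zeta-o(n).
\end{equation}
Since $\ip AZ\le2n(D+s)$ w.h.p., a large constant $\lambda_0$ forces $\zeta\le1/r$.

Let $R=(I-\Pi)Z(I-\Pi)$. Then $R_{ii}\le5$ and $\|R\|_F\le n/\sqrt r$. Because $\tr Z=n$ and $Z_{ii}\le\tau_n$, each class $E$ has $\sum_{i\in E}Z_{ii}=m+o(n)$. Therefore
\[
\sum_{i\in E}R_{ii}=\sum_{i\in E}Z_{ii}-\frac1{|E|}\sum_{i,j\in E}Z_{ij}=\frac1m\sum_{i\in E,\ j\notin E}Z_{ij}+o(n).
\]
Put $t=\frac1n\sum_{i\text{ free}}R_{ii}$. The other nodes contribute at most $\zeta+o(1)$ to $\tr R/n$. By Cauchy--Schwarz and \eqref{eq:phi},
\[
\Phi(\diag R)\le\sqrt\rho\,t+C/\sqrt r .
\]
The free nodes contribute $\rho-t+o(1)$ to $\omega(Z)$. Among the other nodes, only $(1+o(1))m^2$ ordered pairs share both label and covariate. Hence
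\[
\rho-t-o(1)\le\omega(Z)\le\rho-t+3/r .
\]
Next, $\ip W{Z-R}=\ip W{(2I-\Pi)Z\Pi}$. Here $(2I-\Pi)Z\Pi=\Gamma H^T$, where the rows of $\Gamma$ have $\ell_1$ norm at most $6$. Fix $\delta>0$. For $r\ge r_0(\beta,\delta)$, Lemmas~\ref{lem:cross} and~\ref{lem:upper} and \eqref{eq:signal} give
\[
\ip AZ\le nb+sn(\rho-t)+2n\sqrt D\,(\sqrt\rho\,t+\delta).
\]
With \eqref{eq:cmp} this yields $(\beta-\sqrt\rho)t\le\delta+o(1)$. Taking $\delta=\eps^2/16$ gives $t\le\eps/4+o(1)$, which proves the first claim.

If $\beta>1$, repeat the argument with $r_1=r$ and $\lambda_0=0$. All nodes are then free, $\zeta=0$, and $(\beta-1)t\le\delta+o(1)$. Taking $\delta=(\beta-1)\eps/2$ proves the second claim.\qed

\section{Analysis for $X_{M^\times}$ and the Gaussian example}
\begin{proof}[Proof of Proposition~\ref{prop:prod}]
Let $Z=mX_{M^\times}$ and $Z^0=mX_0$, so that $\ip{M^\times}{Z-Z^0}\ge0$. Write
\[
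M^\times=(A-\E[A\mid z])\circ K+\frac sm(\Theta\Theta^T-I)\circ K-\Big(\hat p-\frac Dn\Big)(J-I)\circ K .
\]
We bound the inner product of each term with $Z-Z^0$.

W.h.p.\ $\sum_{ij}K_{ij}^2=(\nu+o(1))n^2$. Applying \eqref{eq:gro} conditionally on $(z,Y)$, the first term contributes at most $Cn\sqrt{1+s+\nu D}$. W.h.p.\ $\hat p-D/n=(s+o(1))/n$, so the third term contributes at most $sn/r+o(n)$.

Within clusters, $Z^0_{ij}=\tau_n-o(1)$ and $Z_{ij}\le\tau_n$. W.h.p.\ the number of within-cluster ordered pairs with $K_{ij}<1/2$ is $(\alpha+o(1))nm$. So the second term contributes
\[
-\frac sm\sum_{z_i=z_j}K_{ij}(\tau_n-Z_{ij})+o(n)\le-\frac{sn}2\big(1-\omega(Z)-\alpha\big)+o(n).
\]
Adding the three bounds and dividing by $sn/2$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ex}]
Let $h=\eps/36$ and let $\varphi$ be the standard normal density.

(i) For large $r$, the Bayes accuracy is
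\[
\frac1r\int\max_k\varphi(y-kh)\,dy\le\frac1r+\frac h{\sqrt{2\pi}}\le\frac\eps{36}.
\]
In particular $q\le\eps/36$.

(iii) Here $\beta\le\sqrt\eps/4$ and $3\sqrt q\le\sqrt\eps/2$. Apply Theorem~\ref{th:main}(b) with tolerance $\sqrt\eps/4$.

(iv) Choose $\eta_0$ so small that $\alpha=P(2\eta_0\chi_1^2>\log2)\le\eps/3$. The density of $Y_1$ is at most $(1+1/h)/r$. Since $D=r$, we get $\nu D\le(1+1/h)\sqrt{\pi/(2\eta_0)}$, which depends only on $\eps$. Choose $s_0$ so that the last term in Proposition~\ref{prop:prod} is at most $\eps/3$ for all $s\ge s_0$. Take $r_0\ge\max\{9,4s_0^2\}/\eps$.

(ii) In our notation, \cite[Theorem 1]{BMNN} states that if
\[
\frac{s^2}{D+s}<\frac{2\log(r-1)}{r-1},
\]
then the graph is contiguous to $G(n,(D+s)/n)$ and no estimator achieves a positive limiting correlation with the labels. For $s=s_0$ and $D=r$, this condition holds once $r$ is large.
\end{proof}

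\end{document}
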